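# The worst-case length of DNF classifiers for tabular data with few features

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical ideal classifier of a Boolean table with $N$ rows and $k$ features is a DNF-formula with at most $N$ conjunctions. We determine how far it can be shortened in the worst case when its error on the table may grow by a fixed $\varepsilon<1/2$. Rows may repeat and are counted with multiplicity. If $k=o(N)$ and $k\ge \log N\,(\log\log N)^{\omega(1)}$, the number of conjunctions needed is $(\gamma(\varepsilon)+o(1))N$, where $\gamma(\varepsilon)=(1-\sqrt\varepsilon)^2$ for $\varepsilon\le 1/4$ and $\gamma(\varepsilon)=1/2-\varepsilon$ otherwise. The factor $\log N$ in the condition on $k$ is necessary. The lower bound comes from noise-free tables on which no DNF-formula does appreciably better than memorizing one row per conjunction.

## 1 Introduction

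A formula in disjunctive normal form (DNF) is a natural interpretable classifier, since a reader can examine its conjunctions one at a time. This is practical only if there are few of them. It is therefore common to give up some accuracy in return for a shorter formula.

The method of Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander [4] is an example. It computes the *empirical ideal classifier*, which has one conjunction for each row type whose majority label is positive. It shortens this formula by using fewer features, at a cost of at most one percentage point of validation accuracy, and then by logical simplification. For $N$ rows and $k$ features, [4] notes that the empirical ideal classifier has size $\mathcal O(Nk)$. The formulas found in its experiments are far smaller.

This article asks how much the worst-case guarantee can be improved by *any* procedure that returns a DNF-formula. We allow unlimited computation and an arbitrary choice of conjunctions, and we measure the loss of accuracy on the table itself.

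There is reason to expect large savings when the features are few. Blais and Tan [2] showed that a complete truth table, where $k=\log N$, can be fitted to any fixed positive error with $o(N)$ conjunctions. We show that with slightly more features, only a constant fraction of the conjunctions can be saved in the worst case, and we find the fraction.

### 1.1 Overview of our construction and contributions

Let $L(N,k,\varepsilon)$ be the least number of conjunctions that suffices, on every table with $N$ rows and $k$ features, to come within $\varepsilon$ of the error of the empirical ideal classifier. Define

$$
\gamma(\varepsilon)=\sup_{0<\nu\le 1/2}(1-\nu)\Big(1-\frac{\varepsilon}{\nu}\Big)=
\begin{cases}(1-\sqrt\varepsilon)^2 & \text{if } 0\le\varepsilon\le 1/4,\\[2pt] 1/2-\varepsilon & \text{if } 1/4\le\varepsilon<1/2.\end{cases}
$$

For $\varepsilon>0$ the supremum is attained at $\nu=\min(\sqrt\varepsilon,1/2)$. Our main result is that, for fixed $\varepsilon$,

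$$
L(N,k,\varepsilon)=(\gamma(\varepsilon)+o(1))\,N\qquad\text{whenever}\qquad \log N\,(\log\log N)^{\omega(1)}\le k=o(N).
$$

The range of $k$ is close to the largest possible. At most $2^k$ conjunctions are ever needed, so the formula fails for $k\le\log N-\omega(1)$. For $\varepsilon>0$ it also fails when $k\ge N$.

We also show that the conjunctions must be long. Suppose that $\log N(\log\log N)^c\le k\le 2^{(\log N)^{1/c}}$, for a constant $c$ depending on $\varepsilon$. Then some tables require $\Omega(Nk/(\log k)^c)$ literals. In this range the bound $\mathcal O(Nk)$ of [4] is thus optimal up to a power of $\log k$, even if 49 percentage points of accuracy are sacrificed.

The upper bound on $L$ is a short sorting argument. The lower bound is the main work, and it has the following steps.

1. We define *rigid* tables. On such a table, the true positive rate of a DNF-formula can appreciably exceed its false positive rate only through conjunctions with many positive literals. Each of these contributes at most one row.
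2. We show that a small rigid table can be copied along the words of an error-correcting code. This produces very many rows from few features.
3. We build the small table by stacking copies in levels. A conjunction with few positive literals that accepts a positive row then also accepts most of the rows descending from it, whatever their labels. Such conjunctions can help on only about one level.

We apply the stacking operation twice, starting from a table with two rows. The second application brings the number of features down to nearly $\log N$.

### 1.2 Further related work

The closest earlier work is [2]. It shows that every Boolean function of $k$ variables is $\varepsilon$-close, under the uniform distribution, to a DNF-formula with $\mathcal O_\varepsilon(2^k/\log k)$ conjunctions, and that random functions need $\Omega_\varepsilon(2^k/k)$. The latter is a counting argument, and it gives $L(N,k,\varepsilon)=\Omega_\varepsilon(N/\log N)$ for $k\ge\log N$. A similar count for decision lists appears in [7]. We know of no earlier lower bound that is linear in $N$ at a fixed positive error with $N^{o(1)}$ features. For exact representation, see [10] on random functions and [8] on formulas with a list of exceptions.

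The simplest rigid table is the *star*, in which the all-false row carries half of the weight and the other rows have one true feature each. It is a special case of the set cover instances used to prove hardness of proper learning [1, 6]. It needs a number of features linear in $N$. Koch, Strassle and Tan [6] amplify set cover instances by composing them with parities. Our amplification is different, as it must keep the lower bound proportional to the number of rows.

We also use several standard tools. Turning codewords into sets with small intersections goes back to Kautz and Singleton [5] and is familiar from the designs of Nisan and Wigderson [9]. Our codes are Reed–Solomon codes and the greedy codes of Gilbert [3]. Short DNF-formulas for intervals are studied in [11].

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A **vocabulary** $\tau$ is a finite set of symbols, also called features. We identify a truth assignment with the set $x\subseteq\tau$ of its true symbols.

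A **table** is a triple $M=(\tau,P,Q)$, where $P$ and $Q$ are finite multisets of subsets of $\tau$. Their members are the **positive** and **negative rows**. All counts respect multiplicity, and $N=|P|+|Q|$. This is the notion of a model in [4], with the target attribute recorded by membership in $P$. A table is **consistent** if no set occurs in both $P$ and $Q$.

A **conjunction** is a conjunction of literals over distinct symbols. The empty conjunction is true. A literal is **positive** if it is not negated. The **length** of a DNF-formula is its number of conjunctions. The **type** of $x\subseteq\tau$ is the conjunction that accepts $x$ and nothing else.

We write $\mathrm{err}_M(\varphi)$ for the fraction of rows that $\varphi$ misclassifies. When $P$ and $Q$ are nonempty, $\mathrm{tp}_M(\varphi)$ and $\mathrm{fp}_M(\varphi)$ are the fractions of $P$ and of $Q$ that $\varphi$ accepts.

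The **empirical ideal classifier** $\varphi^M_{\mathrm{id}}$ is the disjunction of the types of those rows that occur at least as often in $P$ as in $Q$. Thus $L(N,k,\varepsilon)$ is the maximum, over tables with $N$ rows and $k$ features, of the least length of a DNF-formula $\varphi$ with

$$\mathrm{err}_M(\varphi)\le \mathrm{err}_M(\varphi^M_{\mathrm{id}})+\varepsilon .$$

A **code** is a nonempty set $C\subseteq\Gamma^\sigma$ of functions, called words, from a finite set $\sigma$ to a finite alphabet $\Gamma$. It has **agreement at most $d$** if any two distinct words agree at no more than $d$ points.

## 3 Length and accuracy

We begin with a procedure for shortening the empirical ideal classifier. Depending on the class balance, it either omits some positive rows or accepts a whole stretch of the sorted table.

**Theorem 3.1.** *For all $N,k\ge1$ and $0\le\varepsilon<1/2$, we have $L(N,k,\varepsilon)\le\gamma(\varepsilon)N+4k+1$.*

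*Proof.* Repeatedly delete a positive and a negative row that are equal as sets, until the table is consistent. Every formula misclassifies exactly one row of each deleted pair, and $\varphi^M_{\mathrm{id}}$ classifies all remaining rows correctly. It therefore suffices to make at most $\varepsilon N$ errors on the remaining rows. Let $n_+$ of these be positive and $n_-$ negative.

If $n_+\le\varepsilon N$ or $n_-\le\varepsilon N$, a constant formula suffices. Assume that neither holds. If $n_-\ge N/2$, omit $\lfloor\varepsilon N\rfloor$ positive rows and list the types of the others. The length is at most $(1/2-\varepsilon)N+1\le\gamma(\varepsilon)N+1$.

It remains to consider $\nu=n_-/N\in(\varepsilon,1/2)$. Put $r=\lfloor \varepsilon n_+/\nu\rfloor$. Read the rows as $k$-bit integers placed on a cycle of length $2^k$, and sort the positive rows. They determine $n_+$ gaps, some possibly empty, and every negative row lies in exactly one gap.

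If $r\ge1$, a window of $r$ cyclically consecutive positive rows spans $r-1$ gaps. On average over the $n_+$ windows, these gaps contain $(r-1)n_-/n_+\le\varepsilon N$ negative rows. Choose a window that is no worse than the average. If $r=0$, take the empty window.

The window together with its gaps is a union of at most two intervals. Each interval is a union of at most $2k$ dyadic intervals, and each dyadic interval is defined by one conjunction. Take these conjunctions and the types of the other $n_+-r$ positive rows. This formula makes at most $\varepsilon N$ errors, and its length is at most

$$n_+-r+4k\le(1-\nu)(1-\varepsilon/\nu)N+4k+1\le\gamma(\varepsilon)N+4k+1. \qquad\square$$

### 3.1 Lower bounds on length

Call a conjunction **$d$-heavy** if it has more than $d$ positive literals, and **$d$-light** otherwise. Let $\mathrm{hv}_d(\varphi)$ be the number of $d$-heavy conjunctions of $\varphi$.

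A table $M=(\tau,P,Q)$ with $P$ and $Q$ nonempty is **$(d,\eta)$-rigid** if it is consistent, the empty set is not a positive row, and every DNF-formula $\varphi$ satisfies

$$\mathrm{tp}_M(\varphi)\le \mathrm{fp}_M(\varphi)+\eta+\frac{\mathrm{hv}_d(\varphi)}{|P|}. \tag{1}$$

Note that (1) places no limit on the number of light conjunctions or of negative literals.

The next theorem is our main construction. Its ingredients are developed in Section 4 and assembled in the Appendix.

**Theorem 3.2.** *Fix $\eta>0$ and $\nu\in(0,1)$. There is a constant $c$ such that the following holds for all sufficiently large $N$ and all $k$ with*

$$\log N\,(\log\log N)^c\le k\le 2^{(\log N)^{1/c}}. \tag{2}$$

*For some $d\ge k/(\log k)^c$, there is a $(d,\eta)$-rigid table with $k$ features and $N$ rows, of which $(\nu+o(1))N$ are negative. The term $o(1)$ is uniform in $k$.*

**Corollary 3.3.** *Fix $0\le\varepsilon<1/2$ and $\eta>0$. There is a constant $c$ such that, for all sufficiently large $N$ and all $k$ satisfying (2), some consistent table with $N$ rows and $k$ features has the following property. Every DNF-formula with error at most $\varepsilon$ has at least $(\gamma(\varepsilon)-\eta)N$ conjunctions that each contain more than $k/(\log k)^c$ literals.*

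*Proof.* Choose $\nu\in(0,1/2]$ with $(1-\nu)(1-\varepsilon/\nu)\ge\gamma(\varepsilon)-\eta/3$, and apply Theorem 3.2 with $\eta/3$ and $\nu$. If $\mathrm{err}_M(\varphi)\le\varepsilon$, then

$$|P|\,(1-\mathrm{tp}_M(\varphi))+|Q|\,\mathrm{fp}_M(\varphi)\le\varepsilon N .$$

Both $|P|$ and $|Q|$ are at least $(\nu-o(1))N$, so $\mathrm{tp}_M(\varphi)-\mathrm{fp}_M(\varphi)\ge1-\varepsilon/\nu-o(1)$. By (1),

$$\mathrm{hv}_d(\varphi)\ge\big((1-\nu)(1-\varepsilon/\nu)-\eta/3-o(1)\big)N\ge(\gamma(\varepsilon)-\eta)N. \qquad\square$$

**Corollary 3.4.** *Fix $0\le\varepsilon<1/2$. Suppose that $k=k(N)=o(N)$ and that, for every constant $c$, eventually $k\ge\log N(\log\log N)^c$. Then $L(N,k,\varepsilon)=(\gamma(\varepsilon)+o(1))N$.*

*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, fix $\eta>0$ and apply Corollary 3.3 with $\lceil\log N(\log\log N)^c\rceil$ features. Add features that are false on every row until there are $k$. These cannot shorten a formula. The table is consistent, so its empirical ideal classifier has error zero. Hence $L(N,k,\varepsilon)\ge(\gamma(\varepsilon)-\eta)N$ for large $N$. $\square$

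As an illustration, let $k=\lceil(\log N)^{1.1}\rceil$. With no loss of accuracy, the worst case requires $(1-o(1))N$ conjunctions. A tolerance of one percentage point lowers this to $(0.81+o(1))N$. A tolerance of 25 points still leaves $(0.25+o(1))N$.

Some upper limit on $k$ is needed. For $k\ge N$, take $\lfloor\varepsilon N\rfloor+1$ negative copies of $\varnothing$, and let the other rows be distinct positive singletons. A formula with error at most $\varepsilon$ must reject $\varnothing$, so none of its conjunctions accepts two singletons. Its length is thus at least $(1-2\varepsilon)N-1$, and $1-2\varepsilon>\gamma(\varepsilon)$ for $0<\varepsilon<1/2$.

## 4 Constructing rigid tables

Our starting point is the table $M_0$ with one symbol $a$, the positive row $\{a\}$ and the negative row $\varnothing$. A DNF-formula that accepts $\{a\}$ and rejects $\varnothing$ contains a positive literal. Hence $M_0$ is $(0,0)$-rigid.

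Below we substitute literals and truth values for symbols in DNF-formulas. A conjunction **survives** a substitution if none of its literals becomes the constant false. We delete the conjunctions that do not survive and the literals that become the constant true, and we cancel double negations.

### 4.1 Copying

For $x\subseteq\sigma$ and $f\in\Gamma^\sigma$, put $x^f=\{(a,f(a)):a\in x\}$. Given a table $M$ over $\sigma$ and a code $C\subseteq\Gamma^\sigma$, let $M^C$ be the table over $\sigma\times\Gamma$ that has a row $x^f$ for each row $x$ of $M$ and each $f\in C$. The row $x^f$ has the label of $x$. For example, $M_0^C$ is a star.

**Lemma 4.1.** *If $M$ is $(d,\eta)$-rigid and $C$ has agreement at most $d$, then $M^C$ is $(d,\eta)$-rigid.*

*Proof.* The projection of $x^f$ to $\sigma$ is $x$. So $M^C$ is consistent and has no empty positive row.

Given $\varphi$ and $f\in C$, obtain $\varphi_f$ by substituting $a$ for each symbol $(a,f(a))$ and false for all other symbols. Then $\varphi_f$ accepts $x$ exactly when $\varphi$ accepts $x^f$.

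A conjunction survives only if all its positive literals have the form $(a,f(a))$, and it then keeps its number of positive literals. A $d$-heavy conjunction therefore survives for at most one $f$. This gives $\sum_f\mathrm{hv}_d(\varphi_f)\le\mathrm{hv}_d(\varphi)$. Apply (1) to each $\varphi_f$ and average over $f$. $\square$

### 4.2 Stacking

Copying multiplies the number of rows and leaves $d$ unchanged. The next operation increases $d$. For a subgroup $B$ of $\Gamma^\sigma$ and $a\in\sigma$, write $B(a)=\{g(a):g\in B\}$.

**Lemma 4.2.** *Let $M=(\sigma,P,Q)$ be $(e,\eta)$-rigid, where $e\ge0$ is an integer. Let $h,d,R$ be positive integers with $R\ge2hd$. Let $\Gamma$ be a finite abelian group, and let $C$ be a subgroup of $\Gamma^\sigma$ with agreement at most $e$. Suppose that subgroups $B_{j,u}\subseteq A_j\subseteq C$, for $j\in[h]$ and $u\in[R]$, satisfy the following conditions.*

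*(a) For each $j$ and each $a\in\sigma$, the groups $B_{j,1}(a),\dots,B_{j,R}(a)$ are nonzero, and any two of them intersect in $\{0\}$.*

*(b) The order $b_j=|B_{j,u}|$ does not depend on $u$. For $j<h$, it is divisible by $R\,|P|\,|A_{j+1}|$.*

*Then there is a $(d,\eta+2/h)$-rigid table $M'$ with $h|\sigma||\Gamma|$ features, $h|C||P|$ positive rows and $h|C||Q|$ negative rows.*

*Proof.* We define the table, check consistency, and then treat heavy and light conjunctions separately.

**The table.** Let $\tau=[h]\times\sigma\times\Gamma$. The first coordinate of a symbol is its *level*. Put $Z_j(f,x)=\{j\}\times x^f$.

For $j<h$, a *$j$-bundle* is a triple $(u,K,p)$, where $u\in[R]$, $K$ is a coset of $B_{j,u}$ in $C$, and $p$ is an occurrence of a row in $P$. There are $R|C||P|/b_j$ such bundles. By (b), this number divides $|C|/|A_{j+1}|$. We can therefore assign a $j$-bundle to each coset of $A_{j+1}$ in $C$, called its *parent*, so that all $j$-bundles are used equally often.

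We next define sets $H_j(f)\subseteq\tau$ for $f\in C$. Let $H_1(f)=\varnothing$. If $f'+A_{j+1}$ has parent $(u,K,p)$, let

$$H_{j+1}(f')=\bigcup_{g\in K}\big(H_j(g)\cup Z_j(g,p)\big). \tag{3}$$

The set $H_j(f)$ depends only on the coset $f+A_j$, and it contains only symbols of levels below $j$. Since $K$ lies within a coset of $A_j$, the sets $H_j(g)$ in (3) are all equal.

For each $j\in[h]$, $f\in C$ and row $x$ of $M$, the table $M'$ has the row

$$\langle j,f,x\rangle=\tau\setminus\big(H_j(f)\cup Z_j(f,x)\big),$$

with the label of $x$. Thus $H_j(f)\cup Z_j(f,x)$ is the set of *false* symbols of this row. The rows with given $j$ and $f$ form the *block* $(j,f)$. The numbers of features and rows are as stated.

**Consistency.** Consider a positive row $\langle j,f,p\rangle$. Its false symbols of level $j$ form the set $Z_j(f,p)$. This set is nonempty and has at most one symbol for each $a\in\sigma$. As $|\Gamma|\ge2$, the row itself is nonempty.

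Compare this set with the false symbols of level $j$ in a negative row $\langle j',f',x\rangle$.

- If $j'<j$, there are none.
- If $j'=j$, they form $Z_j(f',x)$, which differs from $Z_j(f,p)$ because $x\ne p$.
- If $j'>j$, they form $\bigcup_{g\in K}Z_j(g,p')$ for some $j$-bundle $(u,K,p')$. Here $p'\ne\varnothing$, and by (a) this union has at least two symbols for each $a\in p'$.

In every case the two rows differ, so $M'$ is consistent.

**Heavy conjunctions.** Fix a DNF-formula $\varphi$ over $\tau$, and let $\psi$ be the disjunction of its $d$-heavy conjunctions. For a block $(j,f)$, obtain $\psi_{j,f}$ from $\psi$ by substituting $\neg a$ for each $(j,a,f(a))$, false for the symbols of $H_j(f)$, and true for all other symbols. Then $\psi_{j,f}$ accepts $x$ exactly when $\psi$ accepts $\langle j,f,x\rangle$.

A conjunction $t$ of $\psi$ survives as an $e$-heavy conjunction in at most one block. To see this, suppose that it does so in $(j,f)$ and in $(j',f')$, where $j'\le j$. Then $t$ contains more than $e$ literals of the form $\neg(j,a,f(a))$. In block $(j',f')$, such a literal becomes false unless $j'=j$ and $f'(a)=f(a)$. So $j'=j$, and $f$ and $f'$ agree at more than $e$ points. Hence $f'=f$. It follows that

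$$\sum_{j,f}\mathrm{hv}_e(\psi_{j,f})\le\mathrm{hv}_d(\varphi). \tag{4}$$

Call a block *full* if $\varphi$ accepts all of its rows. Let $\lambda_{j,f}=0$ if $(j,f)$ is full. Otherwise let $\lambda_{j,f}$ be the fraction of its positive rows accepted by some $d$-light conjunction of $\varphi$. Write $\mathrm{tp}_{j,f}$ and $\mathrm{fp}_{j,f}$ for the fractions of positive and negative rows of the block that $\varphi$ accepts. Then

$$\mathrm{tp}_{j,f}\le \mathrm{fp}_{j,f}+\eta+\frac{\mathrm{hv}_e(\psi_{j,f})}{|P|}+\lambda_{j,f}. \tag{5}$$

For a full block this holds because $\mathrm{fp}_{j,f}=1$. For any other block it follows by applying the rigidity of $M$ to $\psi_{j,f}$.

**Light conjunctions.** We show that the average of $\lambda_{j,f}$ over all blocks is at most $2/h$. Choose a random sequence of blocks as follows.

1. Choose $f_1\in C$ uniformly.
2. Given $f_j$, choose an occurrence $p_j\in P$ and an index $u_j\in[R]$ uniformly and independently.
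3. If $j<h$, choose $f_{j+1}$ uniformly among the words whose $A_{j+1}$-coset has parent $(u_j,\,f_j+B_{j,u_j},\,p_j)$.

If $f_j$ is uniform, then so is the bundle in step 3, and hence so is $f_{j+1}$. Thus each pair $(f_j,p_j)$ is uniform on $C\times P$. Put $\xi_j=\langle j,f_j,p_j\rangle$.

*Claim.* Let $j<h$, and condition on the choices up to and including $f_j$ and $p_j$. If a $d$-light conjunction $t$ accepts $\xi_j$, then with probability at least $1-d/R$ it accepts every row of block $(j+1,f_{j+1})$.

By (3), every false symbol of $\xi_j$ is false throughout the next block. So the negative literals of $t$ hold there. Now let $(i,a,y)$ be a positive literal of $t$. It is true in $\xi_j$. There are three cases.

- If $i<j$ or $i>j+1$, it is true throughout the next block.
- If $i=j$, it fails there only if $a\in p_j$ and $y-f_j(a)\in B_{j,u_j}(a)$. When $a\in p_j$, its truth in $\xi_j$ gives $y\ne f_j(a)$. By (a), at most one of the $R$ values of $u_j$ makes it fail.
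- If $i=j+1$, it fails on some row of the block only if $f_{j+1}(a)=y$. Given the coset of $f_{j+1}$, the value $f_{j+1}(a)$ is uniform on a coset of $A_{j+1}(a)$. By (a), this group has more than $R$ elements.

Each positive literal therefore fails with probability at most $1/R$. There are at most $d$ of them, which proves the claim.

Let $E_j$ be the event that block $(j,f_j)$ is not full and some $d$-light conjunction of $\varphi$ accepts $\xi_j$. Then $\Pr[E_j]$ is the average of $\lambda_{j,f}$ over $f$. Let $F_j$ be the event that $(j,f_j)$ is the *last* block of the sequence that is not full.

Suppose that $E_j$ occurs, and take the first light conjunction that accepts $\xi_j$. If it accepts the whole next block, then it accepts $\xi_{j+1}$, and the claim applies again. So with conditional probability at least $1-hd/R\ge1/2$, all later blocks are full. Thus $\Pr[E_j]\le2\Pr[F_j]$. The events $F_j$ are disjoint, and hence

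$$\frac1{h|C|}\sum_{j,f}\lambda_{j,f}=\frac1h\sum_{j=1}^h\Pr[E_j]\le\frac2h. \tag{6}$$

Finally, average (5) over the $h|C|$ blocks and use (4) and (6). This gives

$$\mathrm{tp}_{M'}(\varphi)\le\mathrm{fp}_{M'}(\varphi)+\eta+\frac2h+\frac{\mathrm{hv}_d(\varphi)}{h|C||P|}. \qquad\square$$

## 5 Conclusions

We have determined, to leading order, the worst-case number of conjunctions needed to come within a fixed $\varepsilon$ of the empirical ideal classifier, for $\log N(\log\log N)^{\omega(1)}\le k=o(N)$. In this range, no method that returns a DNF-formula has a better leading-order guarantee than the sorting procedure of Theorem 3.1. A stronger guarantee must rest on assumptions about the data. Our lower bounds are asymptotic and have large constants, so they do not bear on the experiments of [4], which select at most ten features.

Three questions remain open. The first is whether $\mathcal O(\log N)$ features can force a linear number of conjunctions at a fixed positive error. The second is whether the same function $\gamma$ arises when all rows must be distinct, since our tables repeat negative rows. The third is whether a linear lower bound with few features holds for rule lists, which can exclude negative rows before accepting positive ones.

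## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences* 74, 2008.

[2] E. Blais and L.-Y. Tan. Approximating Boolean functions with depth-2 circuits. *SIAM Journal on Computing* 44, 2015. Also ECCC TR13-051.

[3] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31, 1952.

[4] R. Jaakkola, T. Janhunen, A. Kuusisto, M. F. Rankooh and M. Vilander. Interpretable classifiers for tabular data via feature selection and discretization. *DAO-XAI*, 2024.

[5] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

[6] C. Koch, C. Strassle and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. arXiv:2210.06375, 2022.

[7] S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. arXiv:1909.10658, 2019.

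[8] D. Mubayi, G. Turán and Y. Zhao. The DNF exception problem. *Theoretical Computer Science* 352, 2006.

[9] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49, 1994.

[10] N. Pippenger. The shortest disjunctive normal form of a random Boolean function. *Random Structures & Algorithms* 22, 2003.

[11] B. Schieber, D. Geist and A. Zaks. Computing the minimum DNF representation of Boolean functions defined by intervals. *Discrete Applied Mathematics* 149, 2005.

## 6 Appendix

### 6.1 Proof of Theorem 3.2

Fix a power of two $h\ge2$ with $4/h\le\eta/2$. We will use the fact that scaling the multiplicities of all negative rows by a common factor does not change $\mathrm{fp}_M$, and so preserves rigidity.

**Step 1: polynomially many features.** *For every integer $e\ge1$ there is an $(e,2/h)$-rigid table $M_1$ with $n$ features, $n$ positive rows and at most $n/e$ negative rows. Here $n$ is a power of two with $2e\le n\le h(4he)^{2^{h+1}}$.*

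Let $R$ be the power of two with $2he\le R<4he$. Put $b_h=R$ and $b_j=Rb_{j+1}^2$ for $j<h$, so that $b_1=R^{2^h-1}$. Let $\Gamma$ be a vector space over $\mathbb F_2$ with $b_1^2$ elements. The table $M_0$ has a single symbol, so we can identify words with elements of $\Gamma$. Take $C=\Gamma$, which has agreement $0$.

For each $j$, choose a subgroup $A_j$ of order $b_j^2$ and identify it with the plane over the field of order $b_j$. This plane has $b_j+1>R$ lines through the origin. Let $B_{j,1},\dots,B_{j,R}$ be distinct such lines. Condition (a) of Lemma 4.2 holds, and (b) holds because $b_j=R|A_{j+1}|$.

Applied to $M_0$, the lemma gives an $(e,2/h)$-rigid table with $n=hb_1^2$ features and $n$ rows of each label. A negative row $\langle j,f,\varnothing\rangle$ depends only on $j$ and on $f+A_j$. Since $R$ divides every $|A_j|$, the multiplicity of every negative row is divisible by $R$. Dividing these multiplicities by $R$ gives $M_1$.

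**Step 2: nearly linearly many features.** *There is a constant $c_0\ge1$, depending only on $h$, such that for every sufficiently large $d$ there is a $(d,4/h)$-rigid table $M_2=(\tau_2,P_2,Q_2)$ with*

$$d<|\tau_2|\le d(\log d)^{c_0},\qquad |P_2|\le2^{(\log d)^{c_0}},\qquad |Q_2|\le|P_2|/\log d .$$

Now let $R=2^\rho$ satisfy $2hd\le R<4hd$, and put $e=(2\rho+2)^h$. Take the table $M_1$ of Step 1 for this $e$, and identify its vocabulary with the field $\mathbb F$ of order $n$. Let $m$ be the least integer with $n^{m-1}\ge R$. Then $2\le m\le\rho+1$ and $n^m<n^2R$. Let $\Gamma=\mathbb F^m$.

Put $D_j=(2m)^{h-j}$, so that $D_j\le e\le n$. Let $V_j$ be the space of functions $\mathbb F\to\mathbb F$ given by polynomials of degree less than $D_j$. It has $n^{D_j}$ elements. Choose distinct vectors $v_1,\dots,v_R\in\mathbb F^m$ with first coordinate $1$, and define

$$A_j=V_j^m,\qquad B_{j,u}=\{g\,v_u:g\in V_j\},\qquad C=A_1 .$$

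Distinct polynomials of degree less than $D_1$ agree at fewer than $D_1\le e$ points. So $C$ has agreement at most $e$.

Condition (a) holds because $B_{j,u}(a)=\mathbb Fv_u$, and these are distinct lines through the origin. For (b), we have for $j<h$

$$|B_{j,u}|=n^{2mD_{j+1}}\ge n^m\,n^{mD_{j+1}}\ge Rn\,|A_{j+1}| .$$

Both ends are powers of two, which gives the required divisibility.

Lemma 4.2 now yields a $(d,4/h)$-rigid table $M_2$ with

$$d<|\tau_2|=hn^{m+1}<4h^2n^3d,\qquad |P_2|=hn^{mD_1+1}\le hn^{e},\qquad |Q_2|\le|P_2|/e .$$

For fixed $h$, both $e$ and $n$ are at most a fixed power of $\log d$, and $e\ge\log d$. This proves the stated bounds.

**Step 3: the final table.** Let $c=2c_0+2$, suppose that $k$ satisfies (2), and put

$$d=\lfloor k/(\log k)^{c-1}\rfloor .$$

For large $N$ we have $d\ge k/(\log k)^c$. We also have $d\ge\log N$. Indeed, the function $z/(\log z)^{c-1}$ is eventually increasing, and at $z=\log N(\log\log N)^c$ it is at least $2^{1-c}\log N\log\log N$.

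Take the table $M_2$ of Step 2 for this $d$. Multiply the multiplicity of every negative row by

$$\left\lceil\frac{\nu\,|P_2|}{(1-\nu)\,|Q_2|}\right\rceil ,$$

and call the result $M_3$. It is $(d,4/h)$-rigid. Since $|Q_2|/|P_2|\le1/\log d$, a fraction $\nu+o(1)$ of its rows are negative. By (2) and $c_0/c<1/2$, its number of rows is

$$N_0=\mathcal O\big(2^{(\log k)^{c_0}}\big)=\mathcal O\big(2^{\sqrt{\log N}}\big)=o(N).$$

Let $w=|\tau_2|$ and $s=\lceil6w/d\rceil\le7w/d$. The number of words in $[s]^{\tau_2}$ that agree with a given word at more than $d$ points is at most

$$\binom wd s^{w-d}\le\Big(\frac{3w}{ds}\Big)^d s^w\le2^{-d}s^w .$$

Choosing words greedily therefore gives a code with agreement at most $d$ and at least $2^d\ge N$ words. Let $C'$ consist of $\lfloor N/N_0\rfloor$ of these words.

By Lemma 4.1, the table $M_3^{C'}$ is $(d,4/h)$-rigid. It has between $N-N_0$ and $N$ rows, and a fraction $\nu+o(1)$ of them are negative. For large $N$, its number of features is

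$$ws\le 7w^2/d\le7d(\log k)^{2c_0}\le 7k/\log k\le k .$$

Add features that are false on every row until there are exactly $k$. This preserves rigidity, since substituting false for them creates no heavy conjunction. Then add at most $N_0$ copies of an existing negative row, so that there are exactly $N$ rows. This leaves the positive rows unchanged and alters the false positive rate of every formula by at most $\mathcal O(N_0/N)=o(1)$.

The resulting table is $(d,4/h+o(1))$-rigid. As $4/h\le\eta/2$, it is $(d,\eta)$-rigid for all sufficiently large $N$. $\square$
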